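# When Is Power Smoothing with Lossy Energy Storage a Convex Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the use of a lossy energy storage system to minimize the total variation of a plant's net power output, plus any convex nondecreasing operating cost. The problem is nonconvex in both the power and the state-of-charge variables. Even the convex hull of its feasible set can report a cost of zero when the true cost is positive. We show that it nevertheless has an exact convex reformulation, obtained by adding one linear inequality per time window to the standard loss relaxation. The reformulation is a linear program when the operating cost is linear. Exactness requires only a condition on the discharging limits that can be checked in advance, and under this condition every local minimum of the original problem is global. For arbitrary limits, we obtain a feasible schedule with an explicit additive error bound. We also show that the unrestricted problem is NP-hard, and that every even convex ramp penalty other than a multiple of the absolute value admits nonglobal local minima.

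## I. Introduction

Batteries are often installed next to renewable plants and large loads to reduce the ramping that these impose on the grid. Conversion losses make the resulting scheduling problem nonconvex. The usual convex relaxations allow the battery to discard energy, either explicitly [2] or by charging and discharging at once. A smoothing objective rewards this behavior, since discarding a surplus is an easy way to flatten a peak.

One line of work identifies objectives for which the relaxation is exact. The available conditions concern monotone dispatch costs [3], [4] or linear costs [5], [6], and for linear costs a necessary and sufficient condition is now known [6]. A second line tightens the relaxation, using the single-period convex hull [7], facets of the multi-period convex hull [8], or the convex hull of the single-period epigraph of a tracking error [9]. Neither line gives exactness for smoothing, whose objective is neither monotone nor separable across periods. Load flattening with losses has instead been modeled with binary variables [10].

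Al Taha and Bitar [1] take a different route. They prove that the feasible state-of-charge profiles form a convex polytope, and that a convex cost remains convex in these coordinates if it is nondecreasing in each charging power. Under suitable assumptions, this covers four of the five applications in their table. The exception is power smoothing. We ask whether that exception reflects the problem itself or only the choice of coordinates.

The closest earlier result that we know of comes from statistics. Dümbgen and Kovac [12, Thm. 3.2] construct a generalized taut string for a tube defined by cumulative sums of monotone functions. They show that every sequence in the tube must reach each local extremum of the string. Read in storage terms, this solves the smoothing problem when there are no power limits, there is no operating cost, and the terminal state is prescribed. It does not provide a convex formulation of the smoothing objective, and it does not address the trade-offs created by power limits and prices. A related shortest-path principle is known for peak shaving [11].

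### A. Main contributions

We give a polyhedral relaxation of the lossy smoothing problem with $4T$ variables and $O(T^2)$ constraints, where $T$ is the horizon. Its accuracy is governed by a number $D\ge0$, computed from the data, that measures how deeply the discharging limits cut into the output levels needed to prevent overflow.

When $D=0$, the relaxation is exact and the original problem has no nonglobal local minima. This holds for arbitrary efficiencies, self-discharge, energy limits and charging limits, and with any convex nondecreasing operating cost. In particular, it holds when there are no discharging limits. To our knowledge, this is the first exact convex formulation of lossy power smoothing. When $D>0$, we recover a feasible schedule whose cost is within $2D$ of optimal.

We also prove two negative results. Without a restriction on the discharging limits, the problem is NP-hard for every fixed lossy pair of efficiencies, even with constant ratings. In addition, multiples of the absolute value are the only even convex ramp penalties that exclude nonglobal local minima.

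Two ingredients are borrowed. The observation that the output must reach a certain level somewhere in a window is the one behind [12, Thm. 3.2]. Our linear encoding of that observation resembles the start-up inequalities of lot-sizing [13]. The main new step is the proof that these inequalities suffice.

*Organization:* Section II states the problem. Section III gives the reformulation and its guarantees. Section IV contains the negative results and a discussion, and Section V concludes.

*Notation:* We write $z^+:=\max\{z,0\}$, and $\preceq$ denotes the componentwise order. For a scalar $\theta$ and a vector $y$, the vector $\theta\wedge y$ has entries $\min\{\theta,y_t\}$. A function $h$ is *nondecreasing* if $u\preceq u'$ implies $h(u)\le h(u')$. It is *strictly increasing* if this inequality is strict whenever $u\ne u'$.

## II. Problem Formulation

We use the storage model of [1]. The horizon has $T\ge2$ periods of length $\Delta>0$. The power $u_t$ is positive when charging, and the state-of-charge evolves from a given $x_0$ according to

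$$
x_{t+1}=\lambda x_t+\Delta f(u_t),\qquad f(v):=\min\{\eta^c v,\ v/\eta^d\}, \tag{1}
$$

for $t=0,\dots,T-1$. Here $\lambda,\eta^c,\eta^d\in(0,1]$. Let $\phi(u)=(\phi_1(u),\dots,\phi_T(u))$ denote the resulting energy profile $(x_1,\dots,x_T)$. The set of feasible power profiles is

$$
\mathbb U:=\{u\in\mathbb R^T \mid -\underline u\preceq u\preceq\overline u,\ \ \underline x\preceq\phi(u)\preceq\overline x\}. \tag{2}
$$

We assume that $\mathbb U$ is nonempty, and we set $\phi_0(u):=x_0$ and $\underline x_0:=x_0$.

The plant produces a given power profile $s\in\mathbb R^T$, which cannot be curtailed. Negative entries represent load. The net *output* is $y:=s-u$. The discharging limit is equivalent to $y\preceq\overline y$, where

$$
\overline y:=s+\underline u
$$

is the *output cap*. With $\mathrm{TV}(y):=\sum_{t=1}^{T-1}|y_t-y_{t-1}|$, the problem of interest is

$$
\text{minimize}\quad c(u):=\mathrm{TV}(s-u)+h(u)\qquad\text{subject to}\quad u\in\mathbb U, \tag{3}
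$$

where $h:\mathbb R^T\to\mathbb R$ is convex and nondecreasing. The case $h=0$ is the power smoothing problem of [1]. Other choices of $h$ describe energy sales at nonnegative prices, shortfall penalties, and charges on peak imports.

Passing to state-of-charge coordinates does not make (3) convex. Suppose that $h=0$ and that $s_t$ exceeds both of its neighbors. If only $v=f(u_t)$ is varied near $u=0$, the cost equals a constant minus $2f^{-1}(v)$, which has a concave kink when $\eta^c\eta^d<1$. Convexifying the feasible set does not solve the problem either.

**Example 1.** Let $T=4$, $\lambda=\Delta=1$, $\eta^c=\eta^d=1/2$, $x_0=0$ and $h=0$. Take energy limits $[0,4]$, power limits $[-8,8]$, and $s=(0,4,3,4)$. The profiles $(0,8,-2,8)$ and $(0,0,8,0)$ are feasible, and their midpoint is $s$. Hence the minimum of $c$ over any convex superset of $\mathbb U$ is zero.

The true minimum is $1$. The storage starts empty, so $y_0\le0$. An output of $1$ in each of the last three periods fills it exactly from empty, so some $y_t$ must be at least $1$. The output $(0,1,1,1)$ attains this bound.

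## III. Convex Reformulation

In this section, we compute the output level that each time window requires, and we impose these requirements on the cumulative upward and downward ramps of the output. We then show how to turn any solution of the resulting relaxation into a feasible schedule.

A *window* is a set $J=\{i,\dots,j\}$ with $0\le i\le j\le T-1$. Define

$$
E_J(y):=\lambda^{j+1-i}\underline x_i+\Delta\sum_{t\in J}\lambda^{j-t}f(s_t-y_t). \tag{4}
$$

This is the energy at the end of the window if the storage enters it at its lower limit. It is continuous and nonincreasing in $y$. For $x=\phi(s-y)$, the dynamics give

$$
x_{j+1}=E_J(y)+\lambda^{j+1-i}(x_i-\underline x_i). \tag{5}
$$

**Definition 1.** The *level* of the window $J$ is

$$
\theta_J:=\min\{\theta\in\mathbb R\mid E_J(\theta\wedge\overline y)\le\overline x_{j+1}\}. \tag{6}
$$

We let $a_J$ and $b_J$ be the first and last periods $t\in J$ with $\overline y_t\ge\theta_J$.

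These quantities exist. By (5), any feasible output $y$ satisfies $E_J(\overline y)\le E_J(y)\le\overline x_{j+1}$, so $\theta=\max_{t\in J}\overline y_t$ is admissible in (6). Also, $E_J(\theta\wedge\overline y)\to\infty$ as $\theta\to-\infty$. Computing $\theta_J$ amounts to solving a monotone piecewise affine equation with at most $2|J|$ breakpoints.

**Definition 2.** The *notch depth* at period $t$ is

$$
d_t:=\max\,\big(\min\{\theta_J,\overline y_k,\overline y_l\}-\overline y_t\big)^+, \tag{7}
$$

where the maximum is over all windows $J$ and all $k,l\in J$ with $k\le t\le l$. We set $D:=\sum_t d_t$.

In words, $d_t$ is positive only if, within some window, the cap at $t$ lies below the level of that window and below the cap at both an earlier and a later period.

Let $\mathbb L$ be the set of points $(u,\xi,p,q)\in\mathbb R^{4T}$ satisfying

$$
-\underline u\preceq u\preceq\overline u,\quad \underline x\preceq\xi\preceq\overline x,\quad \xi_{t+1}\le\lambda\xi_t+\Delta f(u_t)\ \ \text{for all }t, \tag{8a}
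$$

$$
p_0\le\dots\le p_{T-1},\qquad 0=q_0\le\dots\le q_{T-1}, \tag{8b}
$$

$$
p_{b_J}-q_{a_J}\ge\theta_J\quad\text{for every window }J, \tag{8c}
$$

$$
p-q=s-u, \tag{8d}
$$

where $\xi=(\xi_1,\dots,\xi_T)$ and $\xi_0:=x_0$. Since $f$ is a minimum of two linear functions, $\mathbb L$ is a polyhedron. Constraint (8a) is the loss relaxation of [2]. The vectors $p$ and $q$ accumulate upward and downward ramps. Their total is

$$
\tau(p,q):=p_{T-1}-p_0+q_{T-1},
$$

and (8b) implies $\mathrm{TV}(p-q)\le\tau(p,q)$. The proposed reformulation is

$$
\text{minimize}\quad\tau(p,q)+h(u)\qquad\text{subject to}\quad(u,\xi,p,q)\in\mathbb L. \tag{9}
$$

**Lemma 1.** Let $u\in\mathbb U$ and $y=s-u$. Then $\theta_J\le\max_{t\in J}y_t$ for every window $J$. Moreover, there are $p,q$ such that $(u,\phi(u),p,q)\in\mathbb L$ and $\tau(p,q)=\mathrm{TV}(y)$.

*Proof.* Let $t$ maximize $y$ over $J=\{i,\dots,j\}$. On $J$ we have $y\preceq y_t\wedge\overline y$, so (5) gives $E_J(y_t\wedge\overline y)\le E_J(y)\le\overline x_{j+1}$. Thus $\theta_J\le y_t\le\overline y_t$, which also shows that $a_J\le t\le b_J$. Define

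$$
p_r:=y_0+\sum_{k=1}^r(y_k-y_{k-1})^+,\qquad q_r:=\sum_{k=1}^r(y_{k-1}-y_k)^+ .
$$

Then (8a), (8b) and (8d) hold, and $\tau(p,q)=\mathrm{TV}(y)$. Finally, $p_{b_J}-q_{a_J}\ge p_t-q_t=y_t\ge\theta_J$. ∎

A point of $\mathbb L$ may still discard energy. However, (8c) makes it pay for the ramps that would be needed to deliver that energy. The next result shows that these ramps can be rescheduled so that the energy is in fact delivered.

**Theorem 1.** For every $(u^\circ,\xi^\circ,p^\circ,q^\circ)\in\mathbb L$, there is a profile $\hat u\in\mathbb U$ with

$$
\hat u\preceq u^\circ,\qquad \phi_T(\hat u)\ge\xi_T^\circ,\qquad \mathrm{TV}(s-\hat u)\le\tau(p^\circ,q^\circ)+2D. \tag{10}
$$

It can be found by solving at most $1+|N|$ linear programs, where $N:=\{t\mid d_t>0\}$.

*Proof.* *Step 1: Construction.* Write $w:=p-q$ and $y:=s-u$. For $S\subseteq N$, let $\mathbb L_S$ consist of the points $(u,\xi,p,q)$ that satisfy (8a)–(8c), together with

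$$
u\preceq u^\circ,\qquad \xi_T=\xi_T^\circ,\qquad \tau(p,q)\le\tau(p^\circ,q^\circ),
$$

and, in place of (8d),

$$
w_t=y_t\ \ (t\notin S),\qquad\quad y_t=\overline y_t\le w_t\le\overline y_t+d_t\ \ (t\in S). \tag{11}
$$

Each $\mathbb L_S$ is a bounded polyhedron, since $u,\xi,w$ are bounded and $0\le q_t\le\tau(p^\circ,q^\circ)$. The given point lies in $\mathbb L_\emptyset$.

Start with $S=\emptyset$ and maximize $\sum_t w_t$ over $\mathbb L_S$. If the maximizer has $w_t=\overline y_t$ for some $t\in N\setminus S$, add $t$ to $S$ and solve again. The new polytope is nonempty because it contains the previous maximizer. After at most $1+|N|$ solves, we have a set $S$ and a maximizer $(u,\xi,p,q)$ with

$$
w_t<\overline y_t\quad\text{for all }t\in N\setminus S. \tag{12}
$$

We claim that $\hat u:=u$ has the required properties.

Let $x:=\phi(u)$. Induction on (8a) gives $x\succeq\xi\succeq\underline x$, and in particular $x_T\ge\xi^\circ_T$. By (11), $0\le w_t-y_t\le d_t$ for every $t$, so

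$$
\mathrm{TV}(y)\le\mathrm{TV}(w)+\mathrm{TV}(w-y)\le\tau(p^\circ,q^\circ)+2D.
$$

Hence (10) holds, and it remains to prove that $x\preceq\overline x$.

*Step 2: An overflow identifies a period of low output.* Suppose otherwise, and let $j+1$ be the first time with $x_{j+1}>\overline x_{j+1}$. Let $i$ be the largest index in $\{0,\dots,j\}$ with $x_i=\underline x_i$. It exists because $x_0=\underline x_0$. Put $J=\{i,\dots,j\}$, $a=a_J$ and $b=b_J$. By (5) and (6),

$$
E_J(y)=x_{j+1}>\overline x_{j+1}\ge E_J(\theta_J\wedge\overline y).
$$

Therefore some $t\in J$ satisfies $y_t<\min\{\theta_J,\overline y_t\}$. By (11), $t\notin S$ and $w_t=y_t$. Constraint (8c) now gives $p_t-q_t<\theta_J\le p_b-q_a$, so $p_t<p_b$ or $q_t>q_a$.

*Step 3: Moving a ramp.* Let $\varepsilon>0$ be small.

- If $p_t<p_b$, then $t<b$. Let $R:=\{r\ge t\mid p_r=p_t\}\subseteq\{t,\dots,b-1\}$, and increase $p_r$ by $\varepsilon$ for $r\in R$.
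- Otherwise $q_t>q_a$, and so $t>a$. Let $R:=\{r\le t\mid q_r=q_t\}\subseteq\{a+1,\dots,t\}$, and decrease $q_r$ by $\varepsilon$ for $r\in R$.

In both cases (8b) is preserved for small $\varepsilon$. So is (8c), because $p$ can only rise and $q$ can only fall. The total $\tau$ does not increase, because $p_{T-1}$ is unchanged. The move raises $w$ by $\varepsilon$ on the nonempty set $R\subseteq J$.

We next check that there is room for this increase. Before the move, (8b) and the definition of $R$ give $w_r\le w_t$ for $r\in R$. Each such $r$ lies between $t$ and a period $e\in\{a,b\}$, and $\overline y_e\ge\theta_J$. Definition 2 therefore gives

$$
w_r\le w_t<\min\{\theta_J,\overline y_t,\overline y_e\}\le\overline y_r+d_r . \tag{13}
$$

For $r\in R\cap S$, this is the slack needed in (11). For $r\in R\setminus S$, we have $w_r<\overline y_r$, by (12) if $r\in N$ and by (13) if $r\notin N$. Define $u'$ by decreasing $u_r$ by $\varepsilon$ for $r\in R\setminus S$. For small $\varepsilon$, the power limits, the constraint $u'\preceq u^\circ$, and (11) all hold.

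*Step 4: Updating the energy profile.* Set $\xi'_r:=\phi_r(u')$ for $r\le j$, and $\xi'_r:=\xi_r$ for $r>j$.

For $1\le r\le i$, we have $\xi'_r=x_r\in[\underline x_r,\overline x_r]$. For $i<r\le j$, we have $\underline x_r<x_r\le\overline x_r$ and $\xi'_r\le x_r$, so the energy limits hold for small $\varepsilon$.

The dynamic inequality in (8a) holds with equality before period $j$, and it is unaffected after period $j$. At period $j$, the strict overflow and continuity give

$$
\xi'_{j+1}\le\overline x_{j+1}<\phi_{j+1}(u')=\lambda\xi'_j+\Delta f(u'_j).
$$

Also $\xi'_T=\xi_T$, since $j<T$. The perturbed point thus lies in $\mathbb L_S$ and has a larger value of $\sum_t w_t$. This contradicts optimality. ∎

We can now state the main result. Let $c^\star$ and $c^{\mathbb L}$ denote the optimal values of (3) and (9). Both are attained, since both problems have continuous objectives and compact sublevel sets.

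**Theorem 2.** For every instance,

$$
c^{\mathbb L}\le c^\star\le c^{\mathbb L}+2D,
$$

and applying Theorem 1 to an optimal solution of (9) yields $\hat u\in\mathbb U$ with $c(\hat u)\le c^\star+2D$. If $D=0$, then the following hold.

(i) The reformulation is exact, and one further linear program recovers an optimal solution of (3). If $h$ is strictly increasing, the power profile of every optimal solution of (9) is already optimal for (3).

(ii) The following set is a convex polyhedron:
$$
\mathbb A:=\{(u',\tau')\mid u'\succeq u\ \text{and}\ \tau'\ge\mathrm{TV}(s-u)\ \text{for some }u\in\mathbb U\}.
$$

(iii) Every local minimizer of (3) is a global minimizer.

*Proof.* Lemma 1 gives $c^{\mathbb L}\le c^\star$. Applying Theorem 1 to an optimal solution of (9) gives $c(\hat u)\le c^{\mathbb L}+2D$, because $h$ is nondecreasing. This proves the general claims.

Now let $D=0$. Then $N=\emptyset$, which gives the first part of (i). If $h$ is strictly increasing and $\hat u\ne u^\circ$, then $c(\hat u)<c^{\mathbb L}$, which is impossible. This gives the second part.

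For (ii), Lemma 1 and Theorem 1 show that $\mathbb A$ is the set of pairs $(u',\tau')$ with $u'\succeq u$ and $\tau'\ge\tau(p,q)$ for some $(u,\xi,p,q)\in\mathbb L$. This set is a projection of a polyhedron.

For (iii), let $u^0\in\mathbb U$ be suboptimal and let $u^1$ be optimal. Lift both to $\mathbb L$ by Lemma 1. For $\gamma\in(0,1]$, apply Theorem 1 to the convex combination of the lifts with weights $1-\gamma$ and $\gamma$. The resulting profile $\hat u^\gamma\in\mathbb U$ satisfies

$$
c(\hat u^\gamma)\le(1-\gamma)c(u^0)+\gamma c(u^1)<c(u^0).
$$

By (10), every limit point $\hat u$ of $\hat u^\gamma$ as $\gamma\downarrow0$ satisfies $\hat u\preceq u^0$ and $\phi_T(\hat u)\ge\phi_T(u^0)$. Since $\phi_T$ is strictly increasing, $\hat u=u^0$. As $\mathbb U$ is compact, $\hat u^\gamma\to u^0$. Hence $u^0$ is not a local minimizer. ∎

For rational data and linear $h$, all of these computations take polynomial time. The condition $D=0$ can be tested directly from (7), and it holds in each of the following situations.

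- **(C1)** The cap is unimodal, meaning that $\overline y_t\ge\min\{\overline y_k,\overline y_l\}$ whenever $k\le t\le l$. Examples are a constant cap, and a single-peaked generation profile with a constant discharging limit.
- **(C2)** Some feasible output $y$ satisfies $\max_t y_t\le\min_t\overline y_t$. By Lemma 1, every level $\theta_J$ is then at most every cap.

Condition (C2) holds whenever the discharging limits are large enough. For instance, if idling is feasible, it suffices that $\underline u_t\ge\max_r s_r-s_t$ for all $t$. It also holds in Example 1, so (9) returns the correct value $1$ there.

## IV. Limits of the Reformulation

Theorem 2 restricts the discharging limits and uses the absolute value as the ramp penalty. We now show that neither restriction can simply be removed.

**Theorem 3.** Fix rational efficiencies with $\eta^c\eta^d<1$. Problem (3) with $h=0$ is NP-hard, even when $\lambda=\Delta=1$, the energy limits are a constant interval $[0,X]$, and the power limits are a constant interval $[-U,U]$.

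*Proof.* We reduce from SUBSET SUM [15]. Given positive integers $\omega_1,\dots,\omega_n$ and $B\le\sum_k\omega_k$, this problem asks whether some $K\subseteq\{1,\dots,n\}$ has $\omega(K):=\sum_{k\in K}\omega_k=B$. Put $\alpha:=\eta^c$ and $\beta:=1/\eta^d$, so that $\alpha<\beta$, and define

$$
m:=\lceil2\beta/\alpha\rceil,\quad U:=2\sum_k\omega_k,\quad L:=n(2m+1),\quad \mu:=\frac{m(\alpha+3\beta)}{2}.
$$

The profile $s$ consists of $n$ item blocks followed by $2L$ filler blocks. One separator period precedes each block, and one more ends the horizon.

- A separator has $s_t=-U$, so its cap is zero.
- Item block $k$ has $m$ periods with $s_t=\omega_k$ and $m$ periods with $s_t=2\omega_k-U$.
- A filler block has $m$ periods with $s_t=U$.

Set $x_0:=(L+1)\beta U$. Let $x^{\rm ref}:=\phi_{T-1}(s)$ be the energy just before the last separator under zero output, and set $X:=x^{\rm ref}-2\mu B$. The construction has polynomial size.

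For a block $\mathcal B$ and a height $H\ge0$, define

$$
G_{\mathcal B}(H):=\sum_{t\in\mathcal B}\big[f(s_t)-f(s_t-\min\{H,\overline y_t\})\big].
$$

This is the energy removed by raising the output on the block from zero to $H$, subject to the caps. For item block $k$, its slope is $m(\alpha+\beta)$ on $[0,\omega_k]$, then $2m\beta$ on $[\omega_k,2\omega_k]$, and at most $m\beta$ afterwards. The number $\mu$ is the average of the first two slopes, and $\mu>m\beta$. For a filler block, the slope is at most $m\beta$. Consequently,

$$
G_{\mathcal B}(H)\le\mu H, \tag{14}
$$

with equality exactly when $H=0$, or when $\mathcal B$ is item block $k$ and $H=2\omega_k$.

For $K\subseteq\{1,\dots,n\}$, let $y^K$ equal $2\omega_k$ on each item block $k\in K$, and zero elsewhere. This output respects the power limits, and $\mathrm{TV}(y^K)=4\omega(K)$.

The item blocks and the separators preceding them occupy the first $L$ periods. During these periods the energy stays in $[\beta U,(2L+1)\beta U]$, since it changes by at most $\beta U$ per period. Each later separator removes $\beta U$, and each filler block adds $m\alpha U\ge2\beta U$. The energy is therefore always nonnegative, and it attains its maximum at time $T-1$, where it equals $x^{\rm ref}-2\mu\,\omega(K)$. Hence $y^K$ is feasible whenever $\omega(K)\ge B$. In particular, $\mathbb U\neq\emptyset$, and a solution of SUBSET SUM gives $c^\star\le4B$.

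Conversely, let $y$ be any feasible output, and put $H_{\mathcal B}:=(\max_{t\in\mathcal B}y_t)^+$. We have $y_t\le0$ at the separators and $y_t\le\min\{H_{\mathcal B},\overline y_t\}$ on each block. Thus

$$
X\ge x_{T-1}\ge x^{\rm ref}-\sum_{\mathcal B}G_{\mathcal B}(H_{\mathcal B}).
$$

Every block lies between two separators, so (14) gives

$$
\mathrm{TV}(y)\ge2\sum_{\mathcal B}H_{\mathcal B}\ge\frac2\mu\sum_{\mathcal B}G_{\mathcal B}(H_{\mathcal B})\ge4B.
$$

If $\mathrm{TV}(y)\le4B$, then equality holds throughout. By the equality cases of (14), the item blocks with $H_{\mathcal B}>0$ then solve SUBSET SUM. ∎

Adding a constant to $s$ changes neither $\mathbb U$ nor the objective, so the hardness persists for nonnegative generation.

We next replace the total variation by $c_\rho(u):=\sum_{t=1}^{T-1}\rho(y_t-y_{t-1})$. The quadratic penalty, used for load smoothing in [14], is a common choice.

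**Theorem 4.** Fix efficiencies with $\eta^c\eta^d<1$, and let $\rho:\mathbb R\to\mathbb R$ be convex and even with $\rho(0)=0$. The following are equivalent.

(i) $\rho(z)=\kappa|z|$ for some $\kappa\ge0$.

(ii) In every instance with $D=0$, every local minimizer of $c_\rho$ over $\mathbb U$ is global.

*Proof.* Theorem 2 shows that (i) implies (ii). Suppose that (i) fails. Then $\rho$ is not linear on $[0,\infty)$, so it has points of differentiability $0\le\sigma_1<\sigma_2$ with $0\le\rho'(\sigma_1)<\rho'(\sigma_2)$. Define

$$
g_1:=\rho'(\sigma_2)-\rho'(\sigma_1),\qquad g_2:=\rho'(\sigma_2)+\rho'(\sigma_1),\qquad\lambda:=g_1/g_2\in(0,1].
$$

Take $T=4$, $\Delta=1$, $x_0=1$ and $s=(0,\sigma_2,\sigma_1+\sigma_2,\sigma_1)$. Use the energy limits to fix $x_t=\lambda^t$ for $t=1,3,4$, and to confine $v:=x_2-\lambda^2$ to a small interval $[-\varepsilon_1,\varepsilon_2]$. Choose the power limits large enough that they never bind and that (C2) holds. The feasible set is then the arc

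$$
u(v)=\big(0,\ f^{-1}(v),\ f^{-1}(-\lambda v),\ 0\big),\qquad -\varepsilon_1\le v\le\varepsilon_2 .
$$

At $v=0$, the ramps are $(\sigma_2,\sigma_1,-\sigma_2)$, so the partial derivatives of the cost with respect to $y_1$ and $y_2$ are $g_1$ and $g_2$. The function $C(v):=c_\rho(u(v))$ is convex on each side of zero. Since $\lambda g_2=g_1$, its one-sided derivatives are

$$
C'(0+)=-g_1\Big(\frac1{\eta^c}-\eta^d\Big)<0,\qquad C'(0-)=g_1\Big(\frac1{\eta^c}-\eta^d\Big)>0.
$$

For small $\varepsilon_1,\varepsilon_2>0$, the function $C$ is therefore strictly increasing on $[-\varepsilon_1,0]$ and strictly decreasing on $[0,\varepsilon_2]$. Both ends of the arc are strict local minimizers. Choosing $\varepsilon_1,\varepsilon_2$ so that $C(-\varepsilon_1)\ne C(\varepsilon_2)$ makes one of them nonglobal. ∎

If $\rho$ is differentiable at zero, we may take $\sigma_1=0$, which gives $\lambda=1$. Quadratic, Huber and deadband penalties therefore have nonglobal local minima even without self-discharge. No homeomorphic change of variables can make such an instance convex.

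### A. Discussion

Table I summarizes the results.

**Table I.** Power smoothing with a lossy storage system.

| | Ramp penalty | Output cap | Result |
|---|---|---|---|
| (a) | Absolute value | $D=0$, e.g., (C1) or (C2) | Exact convex reformulation; all local minima are global |
| (b) | Absolute value | Arbitrary | Feasible schedule within $2D$; exact solution is NP-hard |
| (c) | Even, convex, not a multiple of the absolute value | Never binding | Nonglobal local minima can occur |

The factor $2$ in row (b) cannot be improved for the relaxation (9). Take $s=(0,2,0,2,0)$, $\lambda=\Delta=1$, $x_0=0$ and $h=0$, with power limits $[0,2]$ and energy limits $[0,2\eta^c]$. Feasibility forces $y_0,y_2,y_4\le0$ and $y_1+y_3\ge2$, so $c^\star\ge4$. Windows containing both periods $1$ and $3$ have level $1$, and all other windows have nonpositive level. Hence $D=1$. The point with $\xi=0$, $p=(0,1,1,1,1)$, $q=(0,0,1,1,1)$ and $u=s-p+q$ lies in $\mathbb L$ and has $\tau=2$. The gap is thus exactly $2D$.

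When $D=0$, Theorem 1 never increases any power $u_t$ and returns a total variation no larger than $\tau(p^\circ,q^\circ)$. Exactness therefore extends to problems that impose a budget on the total variation. It also extends to several plants, each with its own storage and output, that are coupled through a convex nondecreasing cost of their power profiles and total variations. In that case the theorem is applied to each plant separately. The proofs of Theorems 1 and 2 also apply to any concave, strictly increasing $f:\mathbb R\to\mathbb R$ that is unbounded above, with convex sets and programs in place of polyhedra and linear programs.

Our result does not subsume [1, Thm. 3]. We require $h$ to be nondecreasing everywhere, whereas that theorem requires monotonicity only in the charging direction. Also, Theorem 3 establishes only weak NP-hardness, and we leave open whether the general problem admits a fully polynomial approximation scheme.

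## V. Conclusion

Minimizing total variation with a lossy storage system has an exact convex reformulation whenever the discharging limits create no notch below the required output levels. This is so even though neither the state-of-charge coordinates nor the convex hull of the feasible set provides one. With such notches the problem is NP-hard, and the reformulation yields a feasible schedule whose error is at most twice their total depth. Among even convex ramp penalties, the absence of nonglobal local minima is particular to multiples of the absolute value.
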